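\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{\bfseries A Sharp Tradeoff Between Scales and Samples\\ in the Resolution of Sparse Mellin Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much auxiliary sampling scales can improve the resolution of a sum of $r$ powers. The exponents lie in a fixed infinite compact subset of the open right half-plane, the noise is uniformly bounded, and the benchmark is observation on all of $(0,x_0]$. On $s$ geometric grids, order $r^{1+1/(2^{s+1}-2)}$ samples are necessary and sufficient to keep the condition number of every exponent of every spectrum within a constant factor of the benchmark. With $2r$ samples per grid, as in the minimal Hankel pencil, any fixed number of scales loses a factor exponential in $r$, and $\log_2\log r+O(1)$ scales are necessary and sufficient for a bounded loss. In the limit of a shrinking cluster, the same laws govern the noise level up to which a contour count can be certified.
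\end{abstract}

\section{Introduction}

The accuracy with which neighboring power laws can be separated depends on where their sum is observed. For the sparse Mellin model $f(x)=\sum_{\ell=1}^r a_\ell x^{\alpha_\ell}$ on $(0,x_0]$, the variable $t=\log(x_0/x)$ gives
\begin{equation}\label{eq:model}
F(t)=f(x_0e^{-t})=\sum_{\ell=1}^r w_\ell e^{-\alpha_\ell t},
\qquad w_\ell=a_\ell x_0^{\alpha_\ell},\qquad t\ge0 .
\end{equation}
A geometric grid of ratio $q$ becomes an arithmetic progression of step $|\log q|$. Deng and Yang \cite{DengYang} recover \eqref{eq:model} from Hankel pencils on several such grids, and they certify regional node counts from the first $2r$ samples of a grid. Their experiments show that an auxiliary scale can resolve a cluster that a poorly chosen scale cannot. They select scales by a scalar surrogate and leave quantitative multiscale resolution limits open.

For Fourier data the dependence on the cluster width $\Delta$ is understood: locating $r$ nodes requires noise of order at most $\Delta^{2r-1}$ \cite{BGY,LiuZhang}. Changing the sampling step is an established way to improve conditioning \cite{CuytLee,Diab}. For decaying exponentials, Dette, Melas and Pepelyshev \cite{DMP} showed that optimal design with coalescing rates reduces to estimating a leading coefficient in weighted polynomial regression. Their sample points may be placed freely. The question here is what it costs to confine them to a few grids.

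We compare a sampling set with the complete record $t\ge0$, for exponents in a fixed infinite compact subset of the open right half-plane. The \emph{loss} is the worst ratio of the two condition numbers of an exponent under uniformly bounded noise. We prove that the least loss attainable with $s$ grids and $N\ge Cr$ samples lies, up to constant factors, between
$$
\exp\Bigl(r\,(cr/N)^{2^{s+1}-2}\Bigr)
\qquad\text{and}\qquad
\exp\Bigl(r\,(Cr/N)^{2^{s+1}-2}\Bigr),
$$
with $c,C>0$ independent of $r$, $s$ and $N$. A bounded loss therefore takes order
$$
r^{3/2},\qquad r^{7/6},\qquad r^{15/14},\qquad\ldots
$$
samples on one, two, three, or more scales. With $2r$ samples per grid it takes $\log_2\log r+O(1)$ scales. The lower bounds allow arbitrary ratios and starting points and joint processing of all grids. The upper bounds use the common base point $x_0$ and need no separation or matching hypothesis.

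The closest results in approximation theory concern polynomials bounded on a discrete set. Coppersmith and Rivlin \cite{CR} showed that a polynomial of degree $n$ bounded by one at $N>n$ equispaced points can reach $\exp(\Theta(n^2/N))$ between them. Rakhmanov \cite{Rakhmanov} showed that this growth is confined to the ends of the interval. Adcock, Platte and Shadrin \cite{APS} gave a lower bound for arbitrary nodes and found the sharp sampling rates for Jacobi-type densities. Our problem differs in two respects. The nodes are optimized over all unions of $s$ progressions. Also, an exponent is governed by a leading coefficient, which is less sensitive to the endpoint than the uniform norm is. For $s=1$ the resulting power $3/2$ can be anticipated from the classical norms of Meixner polynomials. We know of no earlier result for several scales.

The lower bound has two steps. Any $s$ grids leave a window $[\delta\tau,\tau]$ undersampled, and such a window costs a factor exponential in $\tau$. As in \cite{APS}, zeros of an extremal polynomial are moved onto the samples. The upper bound rests on a Rakhmanov-type inequality for exponential sums, which we prove with the contour kernel of Newman \cite{Newman}. In both directions each new scale squares $\tau/r$, up to a factor set by the oversampling. A recursion of this kind is familiar from parallel comparison algorithms \cite{Valiant}.

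Section~\ref{sec:cluster} defines the loss and computes its cluster limit. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper estimates, and Section~\ref{sec:tradeoff} combines them. Section~\ref{sec:count} transfers the result to contour counting.

\section{Condition numbers and the cluster limit}
\label{sec:cluster}

Let $\Omega$ be an infinite compact subset of $\{\re\alpha>0\}$, for example a real interval or a box. After rescaling $t$ we may assume
$$
\Omega\subset\Omega_A:=\{\alpha:|\alpha|\le1,\ \re\alpha\ge A\},\qquad 0<A<1 .
$$
Positive constants $c,C$ depend at most on $\Omega$ and may change from line to line. Throughout,
$$
I=[0,\infty),\qquad m=2r,\qquad n=2r-1,\qquad \gamma_s=2^{s+1}-2 .
$$
A \emph{grid} is a finite arithmetic progression in $I$. For $X\subset I$ we write $\|u\|_X=\sup_{t\in X}|u(t)|$.

Suppose the exponents in \eqref{eq:model} are distinct and the weights are nonzero. A first-order change of the parameters changes $F$ by
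\begin{equation}\label{eq:tangent}
u(t)=\sum_{k=1}^r(\dot w_k-w_k\dot\alpha_k t)e^{-\alpha_kt}.
\end{equation}

\begin{definition}[Resolution loss]
The condition number of $\alpha_\ell$ on $X$ and the loss of $X$ are
$$
\cond_\ell(X)=\sup\{|\dot\alpha_\ell|:\|u\|_X\le1\},
\qquad
\cL_r(X)=\sup\frac{\cond_\ell(X)}{\cond_\ell(I)}\in[1,\infty].
$$
The second supremum runs over all $r$-term spectra in $\Omega$ and all $\ell$.
\end{definition}

By the chain rule, every differentiable reconstruction that is exact on noiseless data has first-order noise amplification at least $\cond_\ell(X)$. By the Hahn--Banach theorem, a finite value of $\cond_\ell(X)$ is attained by a linear estimator in the linearized problem. The ratio defining $\cL_r$ does not depend on the weights.

For $\beta\in\Omega_A^m$ and $0\le j\le n$, let $d_j(t;\beta)$ be the divided difference of $z\mapsto e^{-zt}$ at $\beta_1,\ldots,\beta_{j+1}$. The Hermite--Genocchi formula writes it as $(-t)^j/j!$ times an average of $e^{-zt}$ over convex combinations of these nodes. Hence $\beta\mapsto d_j(\cdot\,;\beta)$ is continuous for $\|\cdot\|_I$. The $d_j$ are linearly independent, because $d_j$ vanishes to order exactly $j$ at $t=0$.

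Let $\cE_m$ be the union of the spaces $\operatorname{span}\{d_0,\ldots,d_n\}$ over $\beta\in\Omega_A^m$. It contains the functions \eqref{eq:tangent}. Sums of at most $m$ exponentials with exponents in $\Omega_A$ are uniformly dense in it.

Fix an accumulation point $\alpha_*$ of $\Omega$, put $a=\re\alpha_*$, and define
\begin{equation}\label{eq:En}
E_n(X)=\inf\bigl\{\|e^{-at}T(t)\|_X:T\text{ monic of degree }n\bigr\},
\qquad
\Lambda_n(X)=\frac{E_n(I)}{E_n(X)} .
\end{equation}
If $X$ has fewer than $2r$ points, then $E_n(X)=0$ and $\Lambda_n(X)=\infty$. The next statement is a uniform-norm form of the reduction in \cite{DMP}.

\begin{proposition}\label{prop:cluster}
If $\alpha_1,\ldots,\alpha_r\to\alpha_*$, then
$$
\Bigl(\cond_\ell(X)\,|w_\ell|\prod_{k\ne\ell}|\alpha_\ell-\alpha_k|^2\Bigr)^{-1}
\longrightarrow\frac{E_n(X)}{n!}.
$$
In particular, $\cL_r(X)\ge\Lambda_n(X)$.
\end{proposition}

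\begin{proof}
Let $\beta$ list each exponent twice, with $\alpha_\ell$ last. Then $d_0,\ldots,d_n$ is a basis of the space \eqref{eq:tangent}. Only $d_n$ contains $te^{-\alpha_\ell t}$, and its coefficient is $-\prod_{k\ne\ell}(\alpha_\ell-\alpha_k)^{-2}$. The left-hand side is therefore the distance, in $\|\cdot\|_X$, from $d_n$ to the span of $d_0,\ldots,d_{n-1}$.

Each $d_j$ tends uniformly to $(-t)^je^{-\alpha_*t}/j!$. Thus the upper limit of the distance is at most $E_n(X)/n!$, which settles the case $|X|<2r$. Otherwise the limit functions are independent on $X$. The minimizing coefficients then stay bounded, and the distance converges.
\end{proof}

Dilation covariance gives a bound in the other direction, valid for all spectra.

\begin{proposition}\label{prop:shift}
Suppose that
\begin{equation}\label{eq:norming}
\|u\|_{[\tau,\infty)}\le B\|u\|_X\qquad\text{for all }u\in\cE_m .
\end{equation}
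Then $\cL_r(X)\le Be^{\tau}$.
\end{proposition}

\begin{proof}
If $u$ has the form \eqref{eq:tangent}, so does $u(\cdot+\tau)$, with $\dot\alpha_\ell$ replaced by $e^{-\alpha_\ell\tau}\dot\alpha_\ell$. Hence
$e^{-\tau\re\alpha_\ell}|\dot\alpha_\ell|\le B\cond_\ell(I)\|u\|_X$, and $\re\alpha_\ell\le1$.
\end{proof}

\section{Undersampled windows and lower bounds}
\label{sec:lower}

Replacing $t$ by $at$ preserves grids and the ratio $\Lambda_n$. In this section we therefore take $a=1$, and all constants are absolute. Write
$$
\|T\|_*=\|e^{-t}T(t)\|_I,\qquad \chi_n=\Bigl(\frac n{2e}\Bigr)^n .
$$

\subsection{Two estimates for weighted polynomials}

The first estimate is a weighted Bernstein--Walsh inequality; compare \cite{MS}.

\begin{lemma}\label{lem:BW}
If $T$ is monic of degree $n$, then $\|T\|_*\ge\chi_n$ and
$$
e^{v}|T(-v)|\le\|T\|_*\exp\bigl(2\sqrt{v^2+2nv}\bigr),\qquad v\ge0 .
$$
\end{lemma}

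\begin{proof}
Put $t=n+\frac n2(\zeta+\zeta^{-1})$. The function $T(t)\zeta^{-n}e^{-n-n/\zeta}$ is holomorphic in $|\zeta|\ge1$, including infinity, where it equals $\chi_n$. On the unit circle $t\in[0,2n]$ and its modulus is $e^{-t}|T(t)|$. It is thus bounded by $\|T\|_*$. Take $\zeta=-e^\theta$ with $\theta\ge0$ and $v=n(\cosh\theta-1)$. This gives $e^v|T(-v)|\le\|T\|_*e^{n(\theta+\sinh\theta)}$. Finally, $n\theta\le n\sinh\theta=\sqrt{v^2+2nv}$.
\end{proof}

The second estimate bounds the cost of a multiple zero at the origin. It must contain no extra power of $n$, since such a power would put a logarithm into the final sample count.

\begin{lemma}\label{lem:incomplete}
For every integer $K$ with $1\le K\le n/4$ there is a monic polynomial $G$ of degree $n$, divisible by $t^K$, such that
$$
\|G\|_*\le Ce^{2K^2/n}\chi_n .
$$
In particular, $\chi_n\le E_n(I)\le C\chi_n$.
\end{lemma}

\begin{proof}
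Let $d=n-2$ and $\nu=d+\frac12$. Let $Y$ be the monic multiple of $t^KL_{d-K}^{(2K)}(2t)$, where $L_j^{(2K)}$ is the Laguerre polynomial. The Laguerre norm formula \cite[\S5.1]{Szego} gives
$$
\sigma^2:=\int_0^\infty Y^2e^{-2t}\,dt=\frac{(d-K)!\,(d+K)!}{2^{2d+1}} .
$$
Since $d-K+1\ge n/2$, Stirling's formula yields
\begin{equation}\label{eq:sigma}
\sigma\le\frac{d!}{2^d}\prod_{i=1}^K\Bigl(1+\frac K{d-K+i}\Bigr)^{1/2}
\le Cn^{-3/2}e^{K^2/n}\chi_n .
\end{equation}
The function $y=\sigma^{-1}Ye^{-t}$ has unit $L^2$ norm, and the Laguerre differential equation reads
\begin{equation}\label{eq:ode}
t(ty')'+Vy=0,\qquad V(t)=2\nu t-t^2-K^2 .
\end{equation}
Set $G=-VY$. By \eqref{eq:sigma} it suffices to prove
\begin{equation}\label{eq:Vy}
\|Vy\|_I\le Cn^{3/2}e^{K^2/n}.
\end{equation}

The energy $H=(ty')^2+Vy^2$ vanishes at $0$ and at infinity, and $H'=2(\nu-t)y^2$. Hence $0\le H\le2\nu$. Multiplying \eqref{eq:ode} by $y/t$ and integrating gives
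$$
2\nu=\int_0^\infty\Bigl(ty'^2+\frac{t^2+K^2}{t}y^2\Bigr)dt
\ge2\int_0^\infty\sqrt{t^2+K^2}\,|yy'|\,dt .
$$
Since $y(t)^2\le2\int_t^\infty|yy'|$, it follows that
\begin{equation}\label{eq:ypoint}
y(t)^2\le\frac{2\nu}{\sqrt{t^2+K^2}} .
\end{equation}
Let $t_\pm=\nu\pm\sqrt{\nu^2-K^2}$ be the zeros of $V$. We treat three ranges.

On $[0,t_-]$ we have $|V|\le K^2$. By \eqref{eq:ypoint}, $|Vy|\le\sqrt{2\nu}\,K^{3/2}\le\sqrt{2n}\,ne^{K^2/n}$.

On $[t_-,t_+]$ we have $0\le V\le\nu^2$, so $|Vy|^2\le VH\le2\nu^3$.

For $t=t_++v$ with $v>0$, we have $v^2\le-V\le vt$. Here $(tyy')'=ty'^2-Vy^2/t\ge0$, and $tyy'\to0$ at infinity, so $yy'\le0$. The inequality $H\ge0$ gives $t|y'|\ge v|y|$. Therefore $(y^2)'\le-2(v/t)y^2$. Since $y(t_+)^2\le2$ by \eqref{eq:ypoint},
$$
|Vy|\le\sqrt2\,vt\,e^{-v^2/(2t)} .
$$
For $v\le2\nu$ this is at most $4\sqrt2\,\nu ve^{-v^2/(8\nu)}\le C\nu^{3/2}$. For $v>2\nu$ it is at most $2\sqrt2\,v^2e^{-v/4}\le C$. This proves \eqref{eq:Vy}.

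The last assertion follows from Lemma~\ref{lem:BW} and the case $K=1$, after enlarging $C$ for $n<4$.
\end{proof}

\subsection{The cost of an undersampled window}

Fix $\delta=e^{-78}$. The following proposition places no restriction on the samples outside the window.

\begin{proposition}[Window estimate]\label{prop:window}
Let $n\ge256$ and $1\le\tau\le n$. If $X$ has at most $\sqrt{n\tau}/16$ points in $[\delta\tau,\tau]$, then
$$
\Lambda_n(X)\ge ce^{3\tau/8}.
$$
\end{proposition}

\begin{proof}
Let $k=\lfloor\sqrt{n\tau}/16\rfloor$, so that $k\ge\sqrt{n\tau}/32$. Choose $t_1,\ldots,t_k\in[0,\tau]$ including all points of $X$ in the window. Lemma~\ref{lem:incomplete} with $K=4k$ gives $G(t)=t^{4k}G_0(t)$ with $\|G\|_*\le Ce^{\tau/8}\chi_n$. Put
$$
R(t)=t^k(t-\tau)^{2k}\prod_{i=1}^k(t-t_i),
\qquad
T(t)=R(t)\,G_0(t-\tau/2).
$$
Then $T$ is monic of degree $n$ and vanishes on $X\cap[\delta\tau,\tau]$.

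For $t\ge\tau$ we have $|R(t)|\le(t(t-\tau))^{2k}\le(t-\tau/2)^{4k}$. Hence
\begin{equation}\label{eq:Tbound}
e^{-t}|T(t)|\le e^{-\tau/2}\|G\|_* .
\end{equation}
For $0\le t\le\delta\tau$ we have $|R(t)|\le\delta^k\tau^{4k}\le(256\delta)^k|t-\tau/2|^{4k}$. Lemma~\ref{lem:BW}, applied to $G$ with $v=\tau/2-t$, gives
$$
e^{-t}|T(t)|\le(256\delta)^k e^{\sqrt{5n\tau}}\,e^{-\tau/2}\|G\|_* .
$$
Since $\sqrt{5n\tau}\le72k$ and $256\delta<e^{-72}$, the bound \eqref{eq:Tbound} holds here too. Thus $E_n(X)\le Ce^{-3\tau/8}\chi_n$, whereas $E_n(I)\ge\chi_n$.
\end{proof}

\begin{theorem}[Lower bound for $s$ scales]\label{thm:lower}
Let $s\ge1$ and $N\ge2r$. If $X$ is a union of at most $s$ grids, each with at most $N$ points, then
$$
\Lambda_n(X)\ge c\exp\bigl(r(cr/N)^{\gamma_s}\bigr).
$$
\end{theorem}

\begin{proof}
Define
$$
\tau_0=n,\qquad \tau_i=n\Bigl(\frac{\delta\tau_{i-1}}{64iN}\Bigr)^2,\quad 1\le i\le s .
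$$
By induction, $\tau_i\le\delta\tau_{i-1}/2$. Using $i\le2^{i-1}$ and $\sum_{i=1}^s(i-1)2^{s-i}\le2^s-1$, we obtain
\begin{equation}\label{eq:taus}
\sqrt{\frac{\tau_s}{n}}=\prod_{i=1}^s\Bigl(\frac{\delta n}{64iN}\Bigr)^{2^{s-i}}
\ge\Bigl(\frac{\delta n}{128N}\Bigr)^{2^s-1}.
\end{equation}
It therefore suffices to prove $\Lambda_n(X)\ge ce^{3\tau_s/8}$. Since $\Lambda_n\ge1$, we may assume that $\tau_s\ge1$ and that $n$ exceeds a large absolute constant. Then $s\le\log_2n\le\sqrt n/32$.

Let $i\in\{0,\ldots,s\}$ be the least index such that at most $i$ of the grids have a point in $[\delta\tau_i,\infty)$. The index $s$ has this property, so $i$ exists. If $i=0$, the window $[\delta\tau_0,\tau_0]$ contains no sample.

If $i\ge1$, minimality shows that at least $i$ grids have a point in $[\delta\tau_{i-1},\infty)$. There are then exactly $i$ such grids, and no other grid meets $[\delta\tau_i,\tau_i]$. A grid that meets this window has length at least $\delta\tau_{i-1}/2$, so its step is at least $\delta\tau_{i-1}/(2N)$. The number of samples in the window is thus at most
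$$
i+\frac{2iN\tau_i}{\delta\tau_{i-1}}
=i+\frac{\sqrt{n\tau_i}}{32}\le\frac{\sqrt{n\tau_i}}{16}.
$$
In both cases Proposition~\ref{prop:window} applies with $\tau=\tau_i\ge\tau_s$.
\end{proof}

\section{A discrete Bernstein inequality and scale design}
\label{sec:upper}

We return to exponents in $\Omega_A$. The samples on one infinite progression control an exponential sum away from the origin, with no condition on the distances between its exponents.

\begin{lemma}\label{lem:bernstein}
There are an absolute constant $\kappa\ge8$ and a constant $L=L(A)\ge1$ with the following property. Put
$$
\omega(t)=\kappa\sqrt{m/\min(t,m)} .
$$
Let $\tau\ge1$ and $0<h\le1/\omega(\tau)$. Let $u(t)=\sum_{i=1}^m v_ie^{-\beta_it}$ with $\beta_i\in\Omega_A$, and set $M=\sup_{k\ge0}|u(kh)|$. Then
\begin{align}
|u^{(j)}(t)|&\le14\,\omega(t)^jM &&(t\ge\tau,\ j\ge0),\label{eq:bernstein}\\
|u(t)|&\le M/2 &&(t\ge Lm).\label{eq:tail}
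\end{align}
\end{lemma}

\begin{proof}
For $\re p<0$ let
$$
U(p)=h\sum_{k\ge0}u(kh)e^{pkh}=\sum_{i=1}^m\frac{hv_i}{1-e^{(p-\beta_i)h}} .
$$
The second expression continues $U$ meromorphically. Since $h\le1/8$, its $i$th term has a single pole in $|p|\le1/h$, at $\beta_i$, with residue $-v_i$. For a positively oriented contour in that disk surrounding $\Omega_A$,
\begin{equation}\label{eq:inversion}
u(t)=-\frac1{2\pi i}\oint U(p)e^{-pt}\,dp .
\end{equation}

We first bound $U$ for $x=\re p\ge0$ and $|p|\le1/h$. Let $0<\eta\le1$, and set $\zeta=e^{(p+\eta)h}$ and $z_i=e^{-(\beta_i+\eta)h}$. As a function of $\zeta$,
$$
U\cdot\prod_{i=1}^m\frac{1-z_i\zeta}{\zeta-\overline z_i}
$$
is holomorphic in $|\zeta|\ge1$, including infinity. On the unit circle its modulus is $|U|\le hM/(1-e^{-\eta h})\le2M/\eta$. Moreover,
$$
\Bigl|\frac{\zeta-\overline z_i}{1-z_i\zeta}\Bigr|^2
=1+\frac{(|\zeta|^2-1)(1-|z_i|^2)}{|1-z_i\zeta|^2}.
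$$
With absolute constants we have $|\zeta|^2-1\le C(x+\eta)h$ and $1-|z_i|^2\le4h$. Also $|1-z_i\zeta|\ge ch|p-\beta_i|$, because $h|p-\beta_i|\le9/8$. The maximum principle gives an absolute $C_0\ge1$ such that
\begin{equation}\label{eq:reflection}
|U(p)|\le\frac{2M}\eta\exp\Bigl(\frac{C_0m(x+\eta)}{\dist(p,\Omega_A)^2}\Bigr),
\qquad p\notin\Omega_A .
\end{equation}

Take $\eta=1$ and use the boundary of $\{|p|\le2,\ \re p\ge A/2\}$ in \eqref{eq:inversion}. This gives $|u(t)|\le4M\exp(12C_0m/A^2-At/2)$, which proves \eqref{eq:tail} for a suitable $L$.

Now set $\kappa=8\sqrt{C_0}$, fix $t\ge\tau$, and let $\rho\in\{\omega(t)/2,\omega(t)\}$. Then $4\le\rho\le1/h$ and $8C_0m/\rho^2\le t/2$. The truncation $U_t(p)=h\sum_{kh<t}u(kh)e^{pkh}$ is entire, so
$$
\mathcal I_\rho:=u^{(j)}(t)+\frac{u^{(j+2)}(t)}{\rho^2}
=-\frac1{2\pi i}\oint_{|p|=\rho}(U-U_t)(p)\,e^{-pt}(-p)^j\Bigl(1+\frac{p^2}{\rho^2}\Bigr)dp .
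$$
The last factor is Newman's kernel, and its modulus on the circle is $2|x|/\rho$.

For $x<0$, a geometric series gives $|(U-U_t)e^{-pt}|\le2M/|x|$. For $x>0$, the same estimate gives $|U_te^{-pt}|\le2M/x$. In that case \eqref{eq:reflection}, with $\eta=\min(x,1)$ and $\dist(p,\Omega_A)\ge\rho/2$, gives
$$
|Ue^{-pt}|\le\frac{2Me^{-xt/2}}{\min(x,1)}\le\frac{2M}x,
$$
since $t\ge1$. Hence $|\mathcal I_\rho|\le8M\rho^j$. The identity $3u^{(j)}(t)=4\mathcal I_{\omega(t)}-\mathcal I_{\omega(t)/2}$ proves \eqref{eq:bernstein}.
\end{proof}

The designs are built from levels $\tau_0>\tau_1>\cdots>\tau_J\ge1$ with $\tau_1\le m$. For $1\le j\le J$, let $X_j$ be the grid that starts at $0$, has step
$$
h_j=\frac1{28\,\omega(\tau_j)}=\frac{\sqrt{\tau_j/m}}{28\kappa},
$$
and ends at its first point in $[\tau_{j-1},\infty)$. Thus $|X_j|\le2+\tau_{j-1}/h_j$.

Suppose $X$ contains these grids, and apply Lemma~\ref{lem:bernstein} with $\tau=\tau_J$ and $h=h_J$. Each $t\in[\tau_j,\tau_{j-1}]$ has a sample in $[t,t+h_j]$, so \eqref{eq:bernstein} for the first derivative gives
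\begin{equation}\label{eq:absorb}
|u(t)|\le\|u\|_X+M/2,\qquad \tau_J\le t\le\tau_0 .
\end{equation}
The points $kh\le\tau_J$ belong to $X$. Consequently, if $|u|\le B\|u\|_X+M/2$ on $[\tau_0,\infty)$ for some $B\ge1$, then $M\le2B\|u\|_X$, and hence
\begin{equation}\label{eq:absorbed}
\|u\|_{[\tau_J,\infty)}\le2B\|u\|_X .
\end{equation}
When this holds for all the sums in Lemma~\ref{lem:bernstein}, it extends to $\cE_m$ by density. The constant does not grow with the number of grids.

\begin{proposition}[Design with a total budget]\label{prop:design}
Let $s\ge1$ and $N\ge Cr$. There is a union $X$ of at most $s$ grids starting at $0$, with at most $N$ points in total, that satisfies \eqref{eq:norming} with $B=2$ and
$$
\tau\le\max\{1,\ r(Cr/N)^{\gamma_s}\}.
$$
\end{proposition}

\begin{proof}
Put $\lambda=N/(30\kappa m)$. For $C$ large we have $\lambda\ge16L$. Set
$$
\theta_j=\lambda\,2^{-j-2}\bigl(4\sqrt L/\lambda\bigr)^{2^j},
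\qquad \tau_j=\max\{1,m\theta_j^2\}.
$$
The sequence $\theta_j$ decreases and $\tau_0=Lm$. For $j\ge1$,
$$
\frac{\theta_{j-1}^2}{\theta_j}=\lambda2^{-j},
\qquad
\theta_j\le2^{-j}\Bigl(\frac{16L}\lambda\Bigr)^{2^j-1}.
$$
Let $J$ be the smaller of $s$ and the first index with $\tau_j=1$. Then $J\le m$, and $X=X_1\cup\cdots\cup X_J$ has at most
$$
\sum_{j=1}^J\bigl(2+28\kappa m\lambda2^{-j}\bigr)\le30\kappa m\lambda=N
$$
points. By \eqref{eq:tail}, the inequality \eqref{eq:absorbed} holds with $B=1$. Finally, $\tau_J\le\max\{1,m(16L/\lambda)^{\gamma_s}\}$, which has the stated form.
\end{proof}

\begin{proposition}[Design with $2r$ samples per grid]\label{prop:short}
For $r\ge C$ there is a union of at most $\log_2\log r+C$ grids starting at $0$, each with at most $2r$ points, that satisfies \eqref{eq:norming} with $\tau=1$ and $B\le C$.
\end{proposition}

\begin{proof}
Take $\theta_j=2^{-2^j}/(56\kappa)$ and $\tau_j=\max\{1,m\theta_j^2\}$. For large $m$ we have $\tau_0>1$. The first index $J$ with $\tau_J=1$ is at most $\lceil\log_2\log_2m\rceil$, and $|X_j|\le2+m/2\le m$.

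It remains to cover $[\tau_0,Lm]$. On $[\tau_0,\infty)$ we have $\omega\le\omega_0:=112\kappa^2$. For an integer $Q$, put $b=4LQ$ and add the $Q$ grids that start at $0$, have $m$ points, and have steps $b/k$ for $1\le k\le Q$. Once $m$ is large in terms of $Q$, they all extend beyond $Lm+b$. For $t\le Lm$, their points in $[t,t+b)$ are $b$ times the fractions of denominator at most $Q$ in a half-open unit interval. These points are $b/Q^2$-separated, and their number is $D=\sum_{k\le Q}\varphi(k)\sim3Q^2/\pi^2$, where $\varphi$ is Euler's function.

Since $D/b\to\infty$, we can fix $Q=Q(A)$ with $14(\omega_0b)^D/D!\le1/2$. Lagrange interpolation at these $D$ points, with the remainder bounded by \eqref{eq:bernstein}, gives
$$
|u(t)|\le DQ^{2D}\|u\|_X+M/2,\qquad\tau_0\le t\le Lm .
$$
Now apply \eqref{eq:tail} and \eqref{eq:absorbed}.
\end{proof}

\section{The tradeoff between scales and samples}
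\label{sec:tradeoff}

\begin{theorem}[Multiscale resolution limit]\label{thm:main}
Let $\Omega$ be an infinite compact subset of the open right half-plane. There are $c,C>0$, depending only on $\Omega$, such that for all $r,s\ge1$ and $N\ge Cr$,
$$
c\exp\bigl(r(cr/N)^{\gamma_s}\bigr)
\le\inf_X\cL_r(X)
\le2\exp\bigl(\max\{1,\ r(Cr/N)^{\gamma_s}\}\bigr).
$$
Here $\gamma_s=2^{s+1}-2$, and $X$ ranges over unions of at most $s$ grids with at most $N$ points in total. The lower bound holds for every $N\ge2r$, even if each grid is allowed $N$ points.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:cluster} with Theorem~\ref{thm:lower}. The upper bound is Proposition~\ref{prop:shift} with Proposition~\ref{prop:design}.
\end{proof}

\begin{corollary}\label{cor:main}
In the following statements the implied constants depend only on $\Omega$ and $B$.
\begin{enumerate}[label=(\roman*)]
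\item For fixed $B\ge2e$, the least number of samples on at most $s$ grids that gives $\cL_r\le B$ is
$$
\Theta\bigl(r^{1+1/(2^{s+1}-2)}\bigr),
$$
uniformly in $r$ and $s$.
\item For fixed $B\ge B_0(\Omega)$, the least number of grids with at most $2r$ points each that gives $\cL_r\le B$ is $\log_2\log r+O(1)$ as $r\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} in (i), and from Propositions~\ref{prop:shift} and~\ref{prop:short} in (ii). A finite loss requires at least $2r$ points. If $\cL_r\le B$, the lower bound gives
$$
r(cr/N)^{\gamma_s}\le B':=\max\{1,\log(B/c)\}.
$$
Since $\gamma_s\ge2$, this forces $N\ge c\,r^{1+1/\gamma_s}/\sqrt{B'}$. With $N=2r$ points per grid and $c<1$, it forces $\gamma_s\log(2/c)\ge\log(r/B')$, which gives (ii).
\end{proof}

For any fixed number of grids with $2r$ points each, Theorem~\ref{thm:main} shows that the loss is exponential in $r$. For one grid, the optimal ratio and the exponential rate in the cluster limit are explicit. Let $W=0.27846\ldots$ be the positive solution of $We^W=1/e$.

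\begin{proposition}[One minimal pencil]\label{prop:one}
For $X_h=\{0,h,\ldots,nh\}$,
$$
E_n(X_h)=n!\,\Bigl(\frac h{1+e^{ah}}\Bigr)^n .
$$
For every $r$, the unique ratio $q=e^{-h}$ that minimizes $\Lambda_n(X_h)$ is $q=e^{-(1+W)/a}$. The minimum is of order $r^{-1/2}(2W)^{-2r}$, where $(2W)^{-2}=3.224\ldots$.
\end{proposition}

\begin{proof}
Values $T(0),\ldots,T(nh)$ belong to a monic polynomial of degree $n$ exactly when
$$
\sum_{k=0}^n(-1)^{n-k}\binom nkT(kh)=n!\,h^n .
$$
The left-hand side has modulus at most $(1+e^{ah})^n\|e^{-at}T\|_{X_h}$, with equality for values proportional to $(-e^{ah})^k$. This proves the formula. On $y>0$, the function $y/(1+e^y)$ has its unique maximum $W$ at $y=1+W$. Lemma~\ref{lem:incomplete} shows that $E_n(I)$ is of order $(n/(2ea))^n$, and Stirling's formula completes the proof.
\end{proof}

For comparison, the surrogate of \cite{DengYang} selects $q=e^{-1/a}$ when $a$ is the upper end of the exponent range.

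\section{The noise threshold for contour counting}
\label{sec:count}

A regional count asks for less than the individual exponents. We show that for a shrinking cluster it obeys the same tradeoff. In this section $\alpha_*$ is an interior point of $\Omega$.

Fix distinct $\xi_1,\ldots,\xi_r\in\mathbb C$, nonzero weights $w_\ell$, and a simple closed $C^1$ contour $\Gamma$ that avoids the $\xi_\ell$. Put
$$
F_\Delta(t)=\sum_{\ell=1}^rw_\ell e^{-(\alpha_*+\Delta\xi_\ell)t},
\qquad \Gamma_\Delta=\alpha_*+\Delta\Gamma .
$$
For small $\Delta$, the map $\alpha\mapsto q^\alpha$ sends $\Gamma_\Delta$ to a node contour of the kind used in \cite{DengYang}. It may surround one node, several nodes, or the whole cluster. Define
$$
\eps_X(\Delta)=\tfrac12\inf_G\|G-F_\Delta\|_X ,
$$
where $G$ has at most $r$ terms, has exponents in $\Omega$, and differs from $F_\Delta$ in the number of exponents inside $\Gamma_\Delta$. If the noise bound is below $\eps_X(\Delta)$, every spectrum consistent with the data has the correct count. If it is above $\eps_X(\Delta)$, some admissible data are consistent with two different counts, and no certificate can accept them.

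Call $X$ \emph{determining} if no nonzero element of $\cE_m$ vanishes on $X$. The half-line is determining, and so is every set satisfying \eqref{eq:norming}. Let
$$
P(\xi)=\prod_{\ell=1}^r(\xi-\xi_\ell),
\qquad
S(\xi)=\sum_{\ell=1}^r\frac1{w_\ell P'(\xi_\ell)^2(\xi-\xi_\ell)} .
$$
The proof below follows the Prony curve of \cite{AGY}, along which only the last moment changes.

\begin{theorem}[Counting threshold]\label{thm:count}
For every $X\subset I$,
$$
\limsup_{\Delta\to0}\frac{\eps_X(\Delta)}{\Delta^{2r-1}}
\le\frac{E_n(X)}{2\,n!\,\max_\Gamma|S|}.
$$
If $X$ is determining, the limit exists and equality holds.
\end{theorem}

\begin{proof}
For $G=\sum_kv_ke^{-(\alpha_*+\Delta\xi_k')t}$ put $\mu_j(G)=\sum_kv_k(\xi'_k)^j$. The moments $\mu_j=\mu_j(F_\Delta)$ do not depend on $\Delta$. Let $\beta\in\Omega^m$ list the exponents of $F_\Delta$ and $G$, padded if necessary. Write the Hermite interpolant of $z\mapsto e^{-zt}$ at $\beta$ as $\sum_{j=0}^ne_j(t;\beta)(z-\alpha_*)^j$. Then
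\begin{equation}\label{eq:moments}
G-F_\Delta=\sum_{j=0}^n\Delta^j\bigl(\mu_j(G)-\mu_j\bigr)\,e_j(\cdot\,;\beta).
\end{equation}
By Newton's formula the $e_j$ form a basis of the span of the $d_j$ and depend continuously on $\beta$. When all nodes equal $\alpha_*$, we have $e_j=(-t)^je^{-\alpha_*t}/j!$.

A vector $\mu'=(\mu_0',\ldots,\mu_n')$ with invertible Hankel matrix $(\mu'_{i+j})_{i,j<r}$ has a unique monic Prony polynomial $P_{\mu'}=\sum_{j\le r} p_j\xi^j$, defined by $\sum_jp_j\mu'_{i+j}=0$ for $0\le i<r$. It depends holomorphically on $\mu'$. The Hankel matrix of $\mu$ is invertible, and
\begin{equation}\label{eq:curve}
P_{\mu'}=P\cdot(1-zS)\qquad\text{for }\mu'=(\mu_0,\ldots,\mu_{n-1},\mu_n+z).
\end{equation}
Indeed, $PS$ is a polynomial of degree less than $r$, and
$\sum_\ell w_\ell\xi_\ell^i(PS)(\xi_\ell)=\sum_\ell\xi_\ell^i/P'(\xi_\ell)$.
This sum is $0$ for $i<r-1$ and $1$ for $i=r-1$, so the term $-zPS$ cancels the change in the last moment.

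For the upper bound, choose $\xi_0\in\Gamma$ maximizing $|S|$ and put $z_0=1/S(\xi_0)$. Given a monic $T$ of degree $n$, define $b_j$ by $\sum_jb_j(-t)^j/j!=(-1)^nT(t)/n!$, so that $b_n=1$. Set $\mu_j'=\mu_j+zb_j\Delta^{n-j}$. By \eqref{eq:curve} and Hurwitz's theorem, there are values $z=z_\Delta\to z_0$ with $P_{\mu'}(\xi_0)=0$. The roots of $P_{\mu'}$ stay bounded.

Perturb these roots so that they are distinct, moving those on $\Gamma$ either all inside or all outside. The two choices give different counts, so one of them differs from the count of $F_\Delta$. Use it to define $G$, with weights matching $\mu'_0,\ldots,\mu'_{r-1}$. The remaining moments follow from the Prony recurrence. A sufficiently small perturbation therefore gives $|\mu_j(G)-\mu_j'|\le\Delta^{n+1}$ for $j\le n$. For small $\Delta$ the exponents lie in $\Omega$, and the Hankel matrix of $G$ is invertible, so no weight vanishes. By \eqref{eq:moments},
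$$
\Delta^{-n}(G-F_\Delta)\longrightarrow z_0(-1)^n\,T(t)e^{-\alpha_*t}/n!
$$
uniformly on $I$. Taking the infimum over $T$ proves the first assertion.

Now let $X$ be determining. Along any sequence $\Delta\to0$, choose competitors with $\|G-F_\Delta\|_X=2\eps_X(\Delta)+o(\Delta^n)$. This is $O(\Delta^n)$ by the first part. The $e_j(\cdot\,;\beta)$ are independent on $X$ for every $\beta$ in the compact set $\Omega^m$. Hence the coefficients in \eqref{eq:moments} are $O(\Delta^n)$, and along a subsequence
$$
\Delta^{j-n}\bigl(\mu_j(G)-\mu_j\bigr)\longrightarrow c_j,\qquad0\le j\le n .
$$
Eventually $G$ has exactly $r$ terms, and its Prony polynomial tends to $P(1-c_nS)$. In particular, its exponents tend to $\alpha_*$. If $|c_n|\max_\Gamma|S|<1$, Rouch\'e's theorem would give $G$ the same count as $F_\Delta$. Therefore
$$
\lim\Delta^{-n}\|G-F_\Delta\|_X
=\Bigl\|e^{-at}\sum_{j=0}^nc_j\frac{(-t)^j}{j!}\Bigr\|_X
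\ge\frac{|c_n|E_n(X)}{n!}\ge\frac{E_n(X)}{n!\max_\Gamma|S|}.
$$
This proves the matching lower limit.
\end{proof}

\begin{corollary}\label{cor:count}
For every choice of the cluster shape, the weights, and $\Gamma$, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain true with $\cL_r(X)$ replaced by
$$
\liminf_{\Delta\to0}\frac{\eps_I(\Delta)}{\eps_X(\Delta)} .
$$
The constants do not depend on these choices.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:count} this quantity is at least $\Lambda_n(X)$, to which Theorem~\ref{thm:lower} applies. The designs of Section~\ref{sec:upper} are determining, so for them it equals $\Lambda_n(X)\le\cL_r(X)$.
\end{proof}

\section{Conclusion}

For exponents in a fixed infinite compact subset of the open right half-plane, auxiliary scales reduce the resolution loss at a doubly exponential rate, and no choice of grids does better. Two scales lower the sample requirement for a bounded loss from order $r^{3/2}$ to order $r^{7/6}$. Grids of minimal pencil length need $\log_2\log r+O(1)$ scales. For shrinking clusters, a sharper Rouch\'e test on a fixed number of minimal pencils cannot remove the exponential loss, because that loss is already present in the samples.

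The results concern the information in the data, and we make no claim that a particular pencil algorithm attains them. The condition numbers describe first-order errors, while the counting threshold is taken as $\Delta\to0$ at fixed $r$. The constants $c$ and $C$ have not been optimized, and the exact exponential rate for two or more minimal pencils is not determined here.

\end{document}
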